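\documentclass{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title[Quantum Marginals and Kronecker Coefficients]{Asymptotic Formulae for Random Quantum Marginals and Kronecker Coefficients with Smooth Spectra}
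\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a factor $1+o(1)$, the joint density of the single-particle marginals of a random pure state of a fixed number $k\ge3$ of distinguishable particles, bosons, or fermions, as the single-particle dimension $n$ goes to infinity. The formula holds on the set of ``smooth'' spectra, which contains all spectra within a small constant relative distance of the flat one. It extends to mixed states with a prescribed smooth spectrum of rank $O(n^{k/2})$, and to two distinguishable particles when the rank is of order $n$. We derive it from an expansion to all orders for the corresponding multiplicities. This expansion covers the Kronecker coefficient of any three partitions of $N\ge\delta n^3$ with $n$ rows whose parts all lie within a fixed ratio smaller than $3/2$, as well as smooth plethysm coefficients. As applications, we give closed asymptotic formulae for three rectangles in this range and for the volume of the set of unital quantum channels.
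\end{abstract}

\maketitle

\section{Introduction}

A typical state of a large quantum system looks featureless to an observer who can see only one particle at a time. If $\psi$ is a uniform random unit vector in $\bC^n\otimes\bC^n\otimes\bC^n$, then its three partial traces, or \textit{marginals}, are very likely to be close to $I_n/n$. Many other triples of marginals can occur, and Klyachko \cite{Kl} described them by linear inequalities on their spectra. The \textit{randomized quantum marginal problem} asks how likely each of them is.

This problem has a discrete counterpart. The multiplicities of the irreducible representations of $\U(n)^3$ in $\Sym^N(\bC^n\otimes\bC^n\otimes\bC^n)$ are the \textit{Kronecker coefficients} $g(\la,\mu,\nu)$, and the law of the marginals is their semiclassical limit as $N\to\infty$. For bosons and fermions, the same role is played by \textit{plethysm coefficients}.

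In fixed dimension there are three exact descriptions of this law: the algorithm of Christandl, Doran, Kousidis and Walter \cite{CDKW}, the integral formulae of Collins and McSwiggen \cite{CM}, and the moment formulae of Matsumoto and McSwiggen \cite{MM}, which are our starting point. The last approach was introduced with high dimensions in mind. It gives leading-order moments and a law of large numbers for two distinguishable particles, but it meets a combinatorial obstacle for bosons and fermions. Moments of marginals of random tensors are also studied in \cite{DLN}. Moments of bounded order, however, do not reveal the density at a given point. The closest pointwise result that we know is due to Do\u{g}an, Leake and Ravichandran \cite{DLR}, who found the asymptotic volume of the set of real states of at least seven particles with maximally mixed marginals.

On the discrete side, Pak and Panova \cite{PP} bounded Kronecker coefficients from above by numbers of contingency tables. Asymptotic equivalents were obtained by Melczer, Panova and Pemantle \cite{MPP} for two rectangles and a two-row shape. A recent preprint of Slonim \cite{Sl} gives them for squares, staircases and shapes of nearly maximal dimension, all of which have about $\sqrt N$ rows and columns. The marginal problem concerns a different range, with $n$ rows and $N$ of order $n^3$ or larger.

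In this paper we evaluate both the multiplicities and the density in that range, for distinguishable particles, bosons and fermions at once. Under a smoothness assumption, which holds on a full-dimensional cone whose relative width does not shrink with $n$, we prove an expansion to all orders. Its terms are explicit in the solution of a classical maximum entropy problem. For example, for fixed $\delta>0$ and uniformly in $d\ge\delta n^2$, the rectangle $d^n$ with $n$ rows satisfies
\begin{equation}\label{eq:intro}
g(d^n,d^n,d^n)=\frac{s_{d^n}(1^{n^2})^3}{\binom{dn+n^3-1}{dn}^2}\,
\exp\Big(\frac{3n}{2}-1-\frac{n^4}{2d(d+n^2)}+O(n^{-1})\Big),
\end{equation}
where the Schur function value is given by the hook-content product. Our general formula is a noncommutative analogue of the formulae of Barvinok and Hartigan \cite{BH1,BH2} for contingency tables, and \eqref{eq:intro} is an analogue of that of Canfield and McKay \cite{CMc}.

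The maximum entropy saddle point and the notion of smoothness come from \cite{BH1,BH2}. Saddle point methods on a fixed compact group appear in \cite{TZ,FW}. Two difficulties arise when the group grows. First, for three particles the phase of the integrand fluctuates on the scale $\sqrt n$ even near the saddle. Cumulant expansions for oscillatory integrals were developed in \cite{IM,Is}. We argue differently, by following a Langevin dynamics into the complex domain and justifying the continuation with the two-constants theorem. Complex Langevin dynamics was proposed by Parisi \cite{Pa}, and contraction of matrix Langevin dynamics in operator norm was used in \cite{GS}. Second, moving a single eigenvalue away from the saddle costs only a factor $e^{-cn^2}$, which is comparable to the volume factors involved. We handle this by a covering with cells centered at low-rank perturbations of the identity.

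\begin{remark}
The results have three limitations.
\begin{itemize}
\item The \textbf{number of particles} is bounded.
\item The \textbf{spectra} must be smooth. We say nothing near the boundary of Klyachko's polytope.
\item A prescribed global spectrum must have \textbf{rank} at most a constant times the square root of the total dimension. States of full rank are covered when drawn from the induced ensembles of \cite{ZS}, but not when their spectrum is fixed as in \cite[Theorem 4.2]{MM}.
\end{itemize}
\end{remark}

\subsection{Organization of the paper}
In \S\ref{sec:mult} we state the formula for multiplicities (Theorem \ref{thm:main}) and give criteria for smoothness. The proofs are in \S\ref{sec:proof}. In \S\ref{sec:density} we deduce the density of the marginals (Theorem \ref{thm:density} and Corollary \ref{cor:fixed}). In \S\ref{sec:rect} we compute the correction terms for maximally mixed marginals (Theorem \ref{thm:rect}), which gives \eqref{eq:intro} and the volume of the set of unital channels.

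\section{Multiplicities}\label{sec:mult}

\subsection{The marginal problem for several species of particles}
For $s=1,\dots,m$, take integers $k_s\ge1$ and $n_s\ge2$. Let $V_s$ be either $\Sym^{k_s}\bC^{n_s}$, or $\wedge^{k_s}\bC^{n_s}$ with $k_s<n_s$. In the symbol $\pm$, the upper sign refers to bosons and the lower sign to fermions. Distinguishable particles correspond to $k_s=1$. We also allow an unobserved environment of dimension $n_0\ge1$, and set
\[
V=V_1\otimes\dots\otimes V_m\otimes\bC^{n_0},\qquad D=\dim V,\qquad k=\sum_s k_s,\qquad n=\max_{1\le s\le m}n_s .
\]
Let $\rho$ be the representation of $G=\U(n_1)\times\dots\times\U(n_m)$ on $V$. For a tuple $A=(A_s)$ of complex matrices, write $\hat A$ for its action on $V$ through the derivative of $\rho$. The marginals of an operator $H$ on $V$ are defined by
\[
\Tr(H\hat A)=\sum_s\Tr(\pi_s(H)A_s).
\]
Thus $\pi_s$ is $k_s$ times the single-particle partial trace.

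The standard basis of $V$ is indexed by \textit{configurations} $w=(w_{s,i})$ of occupation numbers, each repeated $n_0$ times. Sums and products over $w$ always include this repetition. We write $e_{s,i}$ for the coordinate vectors.

Let $\la=(\la_{s,i})$ be a tuple of partitions, the $s$th having size $k_sN$ and at most $n_s$ rows. Let $W_\la$ be the corresponding irreducible representation of $G$. Our aim is to evaluate
\[
\mult(\la)=\dim\mathrm{Hom}_G(W_\la,\Sym^NV).
\]

\subsection{Notation for the saddle point}
Put $\zeta=N/D$ and $T=\min(N,D)$. For $0<\delta<1$, we call $\la$ \textit{$\delta$-smooth} if there is a real vector $a=(a_{s,i})$ such that
\begin{equation}\label{eq:saddle}
z_w:=\frac1{e^{\langle a,w\rangle}-1}\in[\delta\zeta,\zeta/\delta]\quad\text{for all }w,\qquad\sum_wz_ww=\la .
\end{equation}
By strict concavity, $z$ is then the unique maximizer of
\[
\mathcal H=\sum_w\big((1+z_w)\log(1+z_w)-z_w\log z_w\big)
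\]
subject to $\sum z_ww=\la$. Let $Z=\diag(z_w)$. Let $\bar w=(1,(w_{s,i})_{s,\,i<n_s})$, a vector of length $d_0=1+\sum_s(n_s-1)$. Define
\[
\Gamma=\sum_wz_w(1+z_w)\,\bar w\bar w^T,\qquad
q_{s,ij}=q_{s,ji}=\sum_ww_{s,j}(1\pm w_{s,i})(1+z_w)\,z_{w+e_{s,i}-e_{s,j}}
\]
for $i<j$. Here and below, terms with zero coefficient are omitted. The main term is
\[
\mathcal M(\la)=\frac{e^{\mathcal H}}{\sqrt{\det(2\pi\Gamma)}}\prod_s\prod_{i<j}\frac{\la_{s,i}-\la_{s,j}+j-i}{q_{s,ij}} .
\]

To define the corrections, let $g_s^{[l]}$ be the leading $l\times l$ corner of $g_s$, set $\la_{s,n_s+1}=0$, and put $\Delta_\la(g)=\prod_{s,l}\det(g_s^{[l]})^{\la_{s,l}-\la_{s,l+1}}$. For $A$ near $0$, let
\begin{align*}
F(A)&=\log\Delta_\la(e^{-A})-\Tr\log\big(1+Z(1-e^{\hat A})\big),\\
L(A)&=\sum_s\Tr\log\frac{\sinh(\ad A_s/2)}{\ad A_s/2}.
\end{align*}
Both functions are real on Hermitian tuples. By \eqref{eq:saddle}, $F$ has no linear term, so its homogeneous expansion reads $F=\frac12Q+F_3+F_4+\cdots$.

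Let $\fh$ be the space of Hermitian tuples for which $n_s^{-1}\Tr A_s$ does not depend on $s$. The form $Q$ is positive definite on $\fh$ (Lemma \ref{lem:hess}). Let $X$ be the Gaussian element of $\fh$ with density proportional to $e^{-Q/2}$. Define real numbers $c_\ell(\la)$ by the identity of formal power series
\begin{equation}\label{eq:cl}
\sum_{\ell\ge1}c_\ell(\la)h^{2\ell}=\log\bE\exp\Big(\sum_{p\ge3}\ii^ph^{p-2}F_p(X)+L(\ii hX)\Big).
\end{equation}
For fixed $k$ and $\ell$, Wick's formula computes $c_\ell$ from $z$ in a number of arithmetic operations that is polynomial in $D$.

\subsection{The asymptotic formula for multiplicities}

\begin{thm}\label{thm:main}
Fix $k$, $\delta$ and an integer $P\ge0$. Suppose that $n$ is sufficiently large, that $n_0\le n^{1/\delta}$ and $T\ge\delta n^3$, and that $\la$ is $\delta$-smooth. Then $\mult(\la)>0$, and
\begin{equation}\label{eq:main}
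\mult(\la)=\mathcal M(\la)\exp\bigg(\sum_{\ell=1}^Pc_\ell(\la)+O\Big(n^2\big(n^2/T\big)^{P+1}\Big)\bigg).
\end{equation}
Moreover $c_\ell(\la)=O(n^2(n^2/T)^\ell)$ for $\ell\le P$. The threshold for $n$ and the implied constants depend only on $k,\delta,P$.
\end{thm}

In particular, $P=2$ always gives relative error $O(1/n)$. There is no upper bound on $N$ and no condition on the gaps between the parts of $\la$. The following criteria for smoothness do not require $\la$ to be integral.

\begin{prop}\label{prop:smooth}
\begin{enumerate}
\item[(i)] There is $\eta_k>0$, depending only on $k$, such that $\la$ is $\frac12$-smooth whenever $|n_s\la_{s,i}/(k_sN)-1|\le\eta_k$ for all $s,i$.
\item[(ii)] Suppose that $m\ge2$ and all $k_s=1$. If the numbers $n_s\la_{s,i}$ are positive and the ratio of any two is at most $\theta<m/(m-1)$, then $\la$ is $\delta$-smooth with $\delta=\delta(m,\theta)>0$.
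\end{enumerate}
\end{prop}

\subsection{Examples}
For $V=\bC^n\otimes\bC^n\otimes\bC^n$, Theorem \ref{thm:main} evaluates $g(\la,\mu,\nu)$ for all partitions of $N\ge\delta n^3$ with $n$ rows whose $3n$ parts lie within a fixed ratio $\theta<3/2$.

For $V=\Sym^k\bC^n$ or $\wedge^k\bC^n$ with $k\ge3$ and $N\ge\delta n^3$, it evaluates the coefficient of $s_\la$ in the plethysm $h_N[h_k]$ or $h_N[e_k]$ for smooth $\la$. If $n$ divides $kN$ and $\la$ is the rectangle with $n$ rows, then $z_w=\zeta$. With $\iota=k(n\pm k)/(n\pm1)$, the case $P=0$ and the identities \eqref{eq:index} below count the invariants of degree $N$:
\[
\dim(\Sym^NV)^{\mathrm{SL}_n}=\frac{(N+D)^{N+D}}{N^ND^D}\,\frac{\sqrt\iota\,\prod_{j<n}j!}{(2\pi)^{n/2}}\Big(\frac{nD}{\iota N(N+D)}\Big)^{n^2/2}e^{O(n^4/T)}.
\]

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Below, $c$ and $C$ denote positive constants depending only on $k$ and $\delta$, and $\asymp$ denotes equality up to such constants. Set
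\[
\sigma=1+\zeta,\qquad\ep=n/\sqrt T .
\]
Then $N/\sigma\asymp T$, and the hypotheses give $D\le n^C$ and $\ep\le Cn^{-1/2}$. On tuples of complex matrices we use the \emph{rescaled} norms
\[
\|A\|=\sigma\max_s\|A_s\|_\op,\qquad|A|^2=\sigma^2\sum_sn_s^{-1}\Tr A_s^*A_s .
\]
They satisfy $m^{-1/2}|A|\le\|A\|\le\sqrt n\,|A|$.

Let $E_{s,ij}$ be the matrix units, and put $\iota_s=k_s(n_s\pm k_s)/(n_s\pm1)\in[1,k^2]$. For $i\neq j$, and for $A\in\fh$ with common normalized trace $\alpha$, the Dynkin indices of the symmetric and exterior powers give
\begin{equation}\label{eq:index}
\begin{gathered}
\sum_ww_{s,j}(1\pm w_{s,i})=\Tr\hat E_{s,ij}\hat E_{s,ji}=\frac{\iota_sD}{n_s},\\
\frac1D\Tr\hat A^2=k^2\alpha^2+\sum_s\frac{\iota_s}{n_s}\Tr(A_s-\alpha)^2 .
\end{gathered}
\end{equation}
Also $\sum_ww_{s,i}=k_sD/n_s$, so that $\la_{s,i}\asymp N/n_s$.

\subsection{An integral formula}

\begin{lem}\label{lem:int}
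We have
\[
\mult(\la)=e^{\mathcal H}\dim W_\la\int_G\Psi(g)\,dg,\qquad\Psi(g)=\frac{\Delta_\la(g^{-1})}{\det(1+Z(1-\rho(g)))}.
\]
\end{lem}

\begin{proof}
Let $x=\diag(e^{-a})$, so that $\|\rho(x)\|_\op<1$. The character of $\bigoplus_{j\ge0}\Sym^jV$ at $xg$ converges uniformly in $g$ to
\[
\det(1-\rho(xg))^{-1}=\det(1+Z)\,\det(1+Z(1-\rho(g)))^{-1}.
\]
The function $\Delta_\la$ is the diagonal matrix coefficient of a unit highest weight vector of $W_\la$. By Schur orthogonality, the integral of this character against $\Delta_\la(g^{-1})$ is $\mult(\la)e^{-\langle a,\la\rangle}/\dim W_\la$. Finally, $e^{\langle a,\la\rangle}\det(1+Z)=e^{\mathcal H}$.
\end{proof}

Every root $e_{s,i}-e_{s,j}$ is a difference of two configurations. Hence the vectors $\bar w$ generate $\mathbb Z^{d_0}$, and the kernel of $\rho$ is
\[
K=\Big\{(t_sI)_s:\prod_st_s^{k_s}=1\Big\}.
\]
The function $\Psi$ descends to $G/K$. The space $\fk$ of real scalar tuples with $\sum k_st_s=0$ is a complement of $\fh$, and the projection onto $\fh$ along $\fk$ is bounded in both norms. The functions $F$ and $L$ are invariant under translation by $\fk$.

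The map $A\mapsto e^{\ii A}K$ is injective on $\{A\in\fh:\|A\|\le c\}$, because $\|\hat A\|_\op<\pi$ there. In these coordinates $\Psi=e^{F(\ii A)}$. By the Weyl integration formula, the Haar probability measure of $G/K$ is $e^{L(\ii A)}dA$, where $0<e^{L(\ii A)}\le1$ and
\begin{equation}\label{eq:haar}
dA=\frac{d\phi}{(2\pi)^{d_0}}\prod_s\prod_{i<j}\frac{j-i}{\pi}\,d\Re A_{s,ij}\,d\Im A_{s,ij}.
\end{equation}
Here $\phi\in\mathbb R^{d_0}$ is defined by $\langle\bar w,\phi\rangle=\langle w,\diag A\rangle$ for all $w$.

\subsection{The Hessian}
We extend $Q$ to a complex bilinear form. The next lemma uses only smoothness, and none of the assumptions on sizes.

\begin{lem}\label{lem:hess}
For Hermitian $A$,
\begin{equation}\label{eq:Q}
Q(A)=\sum_wz_w(1+z_w)\langle w,\diag A\rangle^2+\sum_s\sum_{i\ne j}q_{s,ij}|A_{s,ij}|^2 .
\end{equation}
We have $q_{s,ij}\asymp N\sigma/n_s$, and $Q(A)\asymp T|A|^2$ on $\fh$. Moreover, suppose that the functional $H\mapsto\sum_s\Tr Y_sH_s$ vanishes on $\fk$ and that $\|Y_s\|_\op\le N/n_s$ for all $s$. Then this functional equals $Q(A,\cdot)$ for some $A\in\fh_\bC$ with $\|A\|\le C$.
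\end{lem}

\begin{proof}
Expanding $F$ to second order gives
\begin{equation}\label{eq:Q2}
\tfrac12Q(A)=\tfrac12\Tr(Z\hat A^2+Z\hat AZ\hat A)+\mathfrak q(A),\qquad
\mathfrak q(A):=\tfrac14\sum_{s,i,j}|\la_{s,i}-\la_{s,j}|\,|A_{s,ij}|^2 .
\end{equation}
This form is invariant under conjugation by diagonal unitaries, so it pairs an off-diagonal entry only with its transpose. Fix $s$ and drop it from the notation. For $i<j$ and $E=\hat E_{ij}$ we have $\la_i-\la_j=\Tr Z[E,E^*]$. The coefficient of $|A_{ij}|^2$ in \eqref{eq:Q2} is therefore $\Tr ZE(1+Z)E^*=q_{ij}$. This proves \eqref{eq:Q}, and the two-sided bounds follow from \eqref{eq:saddle} and \eqref{eq:index}.

For the last assertion, $A$ exists because $Q$ is positive definite on $\fh$. We may assume that $Y$ is Hermitian. Let $b$ be the diagonal part of $A$. Then $T|b|^2\le CQ(b)=C\sum Y_{s,ii}b_{s,i}\le CT|b|$, so $|b|\le C$. Consider the equation
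\[
Y_{s,ii}=\sum_wz_w(1+z_w)\,w_{s,i}\langle w,b\rangle .
\]
The coefficient of $b_{s,i}$ is at least $cN\sigma/n_s$, and the coefficient of any other $b_{t,j}$ is at most $CN\sigma/(n_sn_t)$. Thus $\sigma|b_{s,i}|\le C(1+|b|)\le C$.

The off-diagonal entries are $A_{ij}=Y_{ij}/q_{ij}$. Let $\gamma$ run over the configurations with one fewer particle of species $s$. For $i<j$, the commutator identity above reads
\begin{equation}\label{eq:gap}
\la_i-\la_j=\sum_\gamma(1\pm\gamma_i)(1\pm\gamma_j)(z_{\gamma+e_i}-z_{\gamma+e_j}).
\end{equation}
All terms have the sign of $a_j-a_i$, so all are nonnegative. Consequently
\[
q_{ij}=\sum_\gamma(1\pm\gamma_i)(1\pm\gamma_j)\big(z_{\gamma+e_i}z_{\gamma+e_j}+\max(z_{\gamma+e_i},z_{\gamma+e_j})\big).
\]
We use this formula to define $q_{ii}\asymp N\sigma/n_s$ as well. At most $CD/n_s^2$ of the $\gamma$ have $\gamma_l+\gamma_{l+1}>0$. Applying \eqref{eq:gap} to the others, we obtain
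\[
|q_{l+1,j}-q_{l,j}|\le C\sigma(\la_l-\la_{l+1})+CN\sigma/n_s^2 .
\]
It follows that $\sum_l\max_j|q_{l+1,j}^{-1}-q_{l,j}^{-1}|\le Cn_s/(N\sigma)$. If $\Pi_l$ is the projection onto the coordinates $i>l$, then
\[
(Y_{ij}/q_{ij})_{i,j}=Y\diag(q_{1j}^{-1})_j+\sum_l\Pi_lY\diag(q_{l+1,j}^{-1}-q_{l,j}^{-1})_j .
\]
This matrix has operator norm at most $C/\sigma$, and hence so does its off-diagonal part.
\end{proof}

By \eqref{eq:haar} and \eqref{eq:Q},
\[
\mathcal N:=\int_\fh e^{-Q/2}dA=\det(2\pi\Gamma)^{-1/2}\prod_s\prod_{i<j}\frac{j-i}{q_{s,ij}} .
\]
The Weyl dimension formula now gives
\begin{equation}\label{eq:MN}
\mathcal M(\la)=e^{\mathcal H}\dim W_\la\cdot\mathcal N .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
(i) The flat tuple $(k_sN/n_s)$ has the solution $z_w=\zeta$. Move along the segment from it to $\la$ in unit time. By the inverse function theorem the solution $a\in\fh$ persists as long as it remains $\frac12$-smooth, and $Q(\dot a,\cdot)=-\langle\dot\la,\cdot\rangle$. Lemma \ref{lem:hess} gives $\|\dot a\|\le C\eta_k$. The derivative of $\log z_w$ is thus $-(1+z_w)\langle\dot a,w\rangle=O(\eta_k)$, and the claim follows if $\eta_k$ is small.

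(ii) The constraints admit a positive product array. Since $\mathcal H$ has infinite slope at the boundary, its maximizer is positive, and Lagrange multipliers provide $a$. Put $\vartheta(x)=\log(1+1/x)$, so that $\langle a,w\rangle=\vartheta(z_w)$. Let $\beta_{s,i}=n_s\la_{s,i}/D$, which is the mean of $z_w$ over $w_{s,i}=1$, and let $\beta$ be the largest of these numbers. We have
\[
z_{\gamma+e_i}-z_{\gamma+e_j}=(1-e^{a_i-a_j})z_{\gamma+e_i}(1+z_{\gamma+e_j}).
\]
For $i<j$, \eqref{eq:gap} and Chebyshev's sum inequality therefore give $\beta_i-\beta_j\ge(1-e^{a_i-a_j})\beta_i(1+\beta_j)$. Hence
\[
0\le a_j-a_i\le\vartheta(\beta_j)-\vartheta(\beta_i)\le\Delta:=\min\big(\log\theta,(\theta-1)\vartheta(\beta)\big).
\]
Some $w$ with $w_{1,1}=1$ has $z_w\le\beta$. Thus $u=\min_w\langle a,w\rangle=\sum_sa_{s,1}$ satisfies
\[
u\ge\vartheta(\beta)-(m-1)\Delta\ge\big(1-(m-1)(\theta-1)\big)\vartheta(\beta).
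\]
All $\langle a,w\rangle$ lie in $[u,u+m\Delta]$, and $\Delta=O_{m,\theta}(\min(1,u))$. So the $z_w$ are comparable to one another, and hence to their mean $\zeta$.
\end{proof}

\subsection{The integral near the identity}
Gradients are taken with respect to $Q$. Define
\[
R_\tau(A)=-\tau^{-2}\big(F(\tau A)-\tfrac12Q(\tau A)\big)+L(\tau A).
\]
This function is real on $\fh$ for real $\tau$. Our integrand corresponds to $\tau=\ii$, since $F(\ii A)+L(\ii A)=-\frac12Q(A)+R_\ii(A)$.

\begin{lem}\label{lem:R}
The function $R_\tau(A)$ is holomorphic in $(\tau,A)\in\bC\times\fh_\bC$ for $|\tau|\|A\|<c$. It satisfies $R_0=0$, $\nabla R_\tau(0)=0$, and
\[
\|d\nabla R_\tau(A)\|\le C\big(|\tau|\|A\|+\ep^2|\tau|^2\big),\qquad|\partial_\tau R_\tau(A)|\le C\big(T\|A\|^3+n^2\|A\|\big).
\]
The first norm is the operator norm induced by $\|\cdot\|$.
\end{lem}

\begin{proof}
For $\|A\|\le c$, all the matrices whose logarithms occur in $F$ and $L$ are within $\frac12$ of the identity. So $F$ and $L$ are holomorphic there, and $|L|\le Cn^2$. Write each differential in the form $H\mapsto\sum\Tr Y_sH_s$.

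For the first term of $F$, we have $\|Y_s\|_\op\le C\sum_l(\la_{s,l}-\la_{s,l+1})\le CN/n_s$. For the second term, $Y_s=\pi_s(M)$ with
\[
M=\int_0^1e^{(1-t)\hat A}\big(1+Z(1-e^{\hat A})\big)^{-1}Ze^{t\hat A}dt,\qquad\|M\|_\op\le C\zeta .
\]
The map $\pi_s$ is positive and sends $1$ to $k_sD/n_s$, so again $\|Y_s\|_\op\le CN/n_s$. For $L$, the matrix $Y_s$ is, up to transposition, a difference of partial traces of a bounded function of $\ad A_s$. Thus $\|Y_s\|_\op\le Cn_s\le C\ep^2N/n_s$.

Lemma \ref{lem:hess} gives $\|\nabla F\|\le C$ and $\|\nabla L\|\le C\ep^2$, and hence also $|F|\le CT$. Since $d\nabla F(0)$ is the identity, the lemma follows from Cauchy's estimates on a smaller ball.
\end{proof}

Fix a small constant $r_0>0$. Call a function $U$ \textit{admissible} if it is holomorphic near the ball $\{A\in\fh_\bC:\|A\|\le2r_0\}$, if $\nabla U(0)=0$, and if $\nabla U$ is $\frac14$-Lipschitz on this ball. We choose $r_0$ so that, for large $n$, $R_\tau$ is admissible for all $|\tau|\le4$. Put
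\[
\mathcal B=\{A\in\fh:\|A\|\le r_0\},\qquad I(\tau)=\bE\big[e^{R_\tau(X)}1_{\mathcal B}(X)\big].
\]
The integral of $\Psi$ over $e^{\ii\mathcal B}K$ is $\mathcal NI(\ii)$.

\begin{prop}\label{prop:major}
For fixed $\ell$ and $P$, we have $c_\ell=O(n^2\ep^{2\ell})$ and
\[
I(\ii)=\exp\Big(\sum_{\ell\le P}c_\ell+O(n^2\ep^{2P+2})\Big).
\]
\end{prop}

\begin{proof}
\textit{Step 1: the dynamics.} Let $B_t$ be a standard Brownian motion in $(\fh,Q)$. Let $d\xi_t=-\xi_t\,dt+\sqrt2\,dB_t$ with $\xi_0=0$, and put $\xi^*=\sup_{t\le n^2}\|\xi_t\|$. For a unit vector $y\in\bC^{n_s}$, the Gaussian variable $\sigma\langle y,X_sy\rangle$ has variance at most $Cn/T$, because $\|A\|^2\le CnQ(A)/T$. A net of the spheres gives $\bP(\|X\|>x)\le e^{Cn-cx^2T/n}$. The process $\xi_t$ has the law of $e^{-t}B_{e^{2t}-1}$. L\'evy's maximal inequality on each unit time interval therefore gives
\begin{equation}\label{eq:tail}
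\bP(\xi^*>x)\le e^{Cn-cx^2T/n},\qquad\text{and hence}\qquad\bE(\xi^*)^3\le C\ep^3 .
\end{equation}
In particular, the event $\mathcal E=\{\xi^*\le r_0/2\}$ has probability $1-O(e^{-cn^2})$.

For admissible $U$ and $A\in\mathcal B$, consider the equation in $\fh_\bC$
\[
\Xi^A_t=\xi_t+e^{-t}A+\int_0^te^{-(t-t')}\nabla U(\Xi^A_{t'})\,dt',\qquad 0\le t\le n^2 .
\]
As long as the solutions stay in the ball of radius $2r_0$, Gronwall's inequality gives
\begin{equation}\label{eq:gron}
\|\Xi^0_t\|\le\tfrac43\xi^*,\qquad\|\Xi^A_t-\Xi^0_t\|\le e^{-3t/4}\|A\| .
\end{equation}
So on $\mathcal E$ they never leave this ball, and $\|\Xi^A_{n^2}\|\le r_0$. We write $\Xi[U]=\Xi^0_{n^2}$.

\textit{Step 2: real perturbations.} Suppose that $U$ is real on $\fh$. Let $\nu_U$ be the probability measure on $\mathcal B$ with density proportional to $e^{-Q/2+U}$. Extend $U$ from the real ball of radius $2r_0$ to a smooth compactly supported function on $\fh$. Then $\Xi$ is the Langevin diffusion, which is reversible with respect to $e^{-Q/2+U}dA$. For $A\sim\nu_U$ independent of $\xi$, reversibility gives
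\[
\bE\big[f(A)1_{\mathcal B}(\Xi^A_{n^2})\big]=\bE\big[f(\Xi^A_{n^2})1_{\mathcal B}(\Xi^A_{n^2})\big].
\]
Let $f$ be holomorphic and bounded by $CT$ on the complex ball of radius $2r_0$, so that it is $CT$-Lipschitz on $\mathcal B$. Restricting both sides to $\mathcal E$ and using \eqref{eq:gron}, we find
\begin{equation}\label{eq:rep}
\nu_U(f)=\bE\big[f(\Xi[U])1_{\mathcal E}\big]+O(e^{-cn^2}).
\end{equation}

For complex $|\tau|\le4$, take $f=\frac12(R_\tau+R_{\bar\tau})$, which equals $\Re R_\tau$ on $\fh$, and take $U=\theta f$ with $0\le\theta\le1$. By Lemma \ref{lem:R} and \eqref{eq:tail}--\eqref{eq:rep},
\[
\frac{d}{d\theta}\log\bE\big[e^{\theta f(X)}1_{\mathcal B}(X)\big]=\nu_{\theta f}(f)=O(T\ep^3+n^2\ep)=O(n^{3/2}).
\]
Consequently $|I(\tau)|+|I'(\tau)|\le e^{Cn^{3/2}}$ for $|\tau|\le4$.

\textit{Step 3: analytic continuation.} Define
\[
\chi(\tau)=\bE\big[(\partial_\tau R_\tau)(\Xi[R_\tau])1_{\mathcal E}\big],\qquad|\tau|<4 .
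\]
The event $\mathcal E$ does not depend on $\tau$, and on this event $\Xi[R_\tau]$ is holomorphic in $\tau$ by Picard iteration. So $\chi$ is holomorphic, and $|\chi|\le Cn^{3/2}$ as in Step 2.

For real $\tau$ we have $I'=I\,\nu_{R_\tau}(\partial_\tau R_\tau)$. Thus the holomorphic function $I'-\chi I$ is bounded by $e^{Cn^{3/2}}$ on the disc, and by \eqref{eq:rep} it is bounded by $e^{-cn^2}$ on the real diameter. In each half-disc, the harmonic measure of the diameter seen from $|\tau|\le1$ is bounded below by an absolute constant. The two-constants theorem gives $|I'-\chi I|\le e^{-cn^2}$ for $|\tau|\le1$. Now integrate the derivative of $I(\tau)\exp(-\int_0^\tau\chi)$, starting from $I(0)=1-O(e^{-cn^2})$. We find that $I$ has no zeros for $|\tau|\le1$, and that there
\begin{equation}\label{eq:logI}
\log I(\tau)=\int_0^\tau\chi+O(e^{-cn^2}).
\end{equation}

\textit{Step 4: the coefficients.} Define $\chi_1$ like $\chi$, with $\mathcal E$ replaced by $\{\xi^*\le C_0\ep\}$ for a large constant $C_0$. By \eqref{eq:tail}, $\chi-\chi_1=O(e^{-n})$. By Lemma \ref{lem:R}, $\nabla R_\tau$ is $\frac14$-Lipschitz on the ball of radius $2C_0\ep$ for all $|\tau|<c/\ep$. The first bound in \eqref{eq:gron} then shows that $\chi_1$ is holomorphic on this larger disc, with $|\chi_1|\le Cn^2\ep$. The $j$th Taylor coefficient of $\int_0^\tau\chi_1$ is therefore at most $Cn^2(C\ep)^j$. By \eqref{eq:logI}, it differs from that of $\log I$ by $O(e^{-n})$.

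The $j$th Taylor coefficient of $I$ is the expectation of $1_{\mathcal B}(X)$ times a polynomial bounded by $n^{O_j(1)}(1+\|X\|)^{3j}$. Removing the indicator changes it by $O_j(e^{-cn^2})$. Since $R_{\ii h}$ is the exponent in \eqref{eq:cl}, the coefficient of $\tau^{2\ell}$ in $\log I$ is $(-1)^\ell c_\ell+O_\ell(e^{-cn^2})$. The odd coefficients vanish because $I$ is even. As $\ep\ge n^{-C}$, all the exponentially small errors can be absorbed, and both claims follow.
\end{proof}

\subsection{The integral away from the identity}
For a unitary matrix $g$ we have $|\det g^{[l]}|^2=\det(1-JJ^*)\le e^{-\|J\|_\HS^2}$, where $J$ is the block to the right of $g^{[l]}$. The block below $g^{[l]}$ has the same Hilbert--Schmidt norm as $J$. Hence $|\Delta_\la(g^{-1})|\le e^{-\mathfrak q(g)}$, with $\mathfrak q$ as in \eqref{eq:Q2}, and
\[
|\Psi|\le e^{-S},\qquad S(g):=\log|\det(1+Z(1-\rho(g)))|+\mathfrak q(g).
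\]
The function $S$ is $K$-invariant. For $|t|=1$ and $g\in G$, put
\[
f(t)=\log(1+\sigma^2|1-t|^2),\qquad\Phi(g)=\sum_sn_s^{-1}\Tr f(g_s).
\]
If $g$ has eigenvalues $t=(t_{s,i})$, then $\rho(g)$ has eigenvalues $t^w$. We will use
\begin{equation}\label{eq:sub}
f(t_1t_2)\le2f(t_1)+2f(t_2),\qquad D^{-1}\sum_wf(t^w)\le C\Phi(g).
\end{equation}
The first inequality follows from $1+(x+y)^2\le(1+x^2)^2(1+y^2)^2$, and it implies the second.

\begin{lem}\label{lem:lower}
For each $g\in G$ there is $\kappa\in K$ with $S(g)\ge cT\,\Phi(g\kappa)$.
\end{lem}

\begin{proof}
If $u$ is a unitary without the eigenvalue $1$, then $(1-u)^{-1}+Z$ has Hermitian part $\frac12+Z>0$, so its inverse also has positive Hermitian part. Differentiating in $Z$ shows that $|\det(1+Z(1-u))|$ is increasing in $Z\ge0$. By continuity this holds for every unitary $u$. Now replace $Z$ by $\delta\zeta$, and use $|1+y(1-t)|^2=1+y(1+y)|1-t|^2$ and the concavity of the logarithm. This gives
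\[
S(g)\ge\frac{\delta^2\zeta}{2\sigma}\sum_wf(t^w)\ge cT\bar f,\qquad\bar f:=D^{-1}\sum_wf(t^w).
\]

For configurations $w$ and $w'=w+e_{s,i}-e_{s,j}$, we have $f(t_{s,i}/t_{s,j})\le2f(t^w)+2f(t^{w'})$. Sum over all such pairs with $s$ fixed. By \eqref{eq:index}, each $(i,j)$ with $i\ne j$ occurs at least $cD/n_s$ times, while each configuration occurs at most $2kn_s$ times. So $\sum_{i,j}f(t_{s,i}/t_{s,j})\le Cn_s^2\bar f$. Dividing each $t_s$ by a suitable one of its entries, we obtain $t'$ with $\Phi(t')\le C\bar f$.

We have $t^w=\omega\,(t')^w$ for a scalar $\omega$ independent of $w$, and \eqref{eq:sub} gives $f(\omega)\le C\bar f$. Taking the principal root, we get $\Phi(\omega^{1/k}t')\le C\bar f$. Finally $\rho(\omega^{1/k}t')=\rho(t)$, so $\omega^{1/k}t'=t\kappa$ for some $\kappa\in K$.
\end{proof}

Set
\[
\eta=n^{-1/4},\qquad b=n^{-1/2}\log n,\qquad\mathcal C=\{A\in\fh:\|A\|\le C_1\eta,\ |A|\le C_1b\},
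\]
where $C_1$ is a large constant. The next lemma shows that $S$ has nearly the same quadratic part around many points as it has at the identity.

\begin{lem}\label{lem:cell}
If $\Phi(g)\le C_1b^2$, then there is a real affine function $\Lambda$ such that
\[
S(ge^{\ii A})=\Lambda(A)+\tfrac12Q(A)+O(\eta Tb^2),\qquad A\in\mathcal C .
\]
\end{lem}

\begin{proof}
On $\mathcal C$ we have $\|\hat A\|_\op\le C\eta/\sigma$ and $\|\hat A\|_\HS\le C\sqrt D\,b/\sigma$. With $u=\rho(g)$ and $Z_*=(1+Z(1-u))^{-1}Zu$,
\[
1+Z(1-ue^{\ii\hat A})=\big(1+Z(1-u)\big)\big(1+Z_*(1-e^{\ii\hat A})\big).
\]
The matrix $M=Z^{1/2}(1-u)Z^{1/2}$ has nonnegative Hermitian part. So $(1+M)^{-1}$ and $(1+M)^{-1}M$ are contractions, and $\|Z_*\|_\op\le C\zeta$. Suitably ordered, the singular values of $(1+M)^{-1}M$ are at most
\[
\min(1,C\zeta|1-t^w|)\le C(\zeta/\sigma)f(t^w)^{1/2}.
\]
Since $Z_*-Z=-Z^{1/2}(1+M)^{-1}MZ^{-1/2}(1+Z)$, \eqref{eq:sub} gives $\|Z_*-Z\|_\HS\le C\zeta\sqrt D\,b$. Taylor expansion gives
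\begin{multline*}
\Tr\log\big(1+Z_*(1-e^{\ii\hat A})\big)=-\ii\Tr Z_*\hat A+\tfrac12\Tr(Z_*\hat A^2+Z_*\hat AZ_*\hat A)\\
+O\big(\zeta\sigma^2\|\hat A\|_\op\|\hat A\|_\HS^2\big).
\end{multline*}
Replacing $Z_*$ by $Z$ in the quadratic term costs $O(\sigma\|Z_*-Z\|_\HS\|\hat A\|_\op\|\hat A\|_\HS)$. Both errors are $O(\eta Tb^2)$.

Next, $\mathfrak q$ is a nonnegative quadratic form that ignores diagonal entries, and $\mathfrak q(\cdot)\le CT|\cdot|^2$. With $J=g(e^{\ii A}-1)$,
\[
\mathfrak q(ge^{\ii A})=\mathfrak q(g)+2\mathfrak q(g-1,J)+\mathfrak q(J).
\]
We have $|g-1|\le C\sigma b$, because $|1-t|^2\le Cf(t)$. Also $|J-\ii gA|\le C\eta b/\sigma$, and hence $|J-\ii A|\le C\eta b$. Up to $O(\eta Tb^2)$, the middle term is therefore linear in $A$ and the last term is $\mathfrak q(A)$. Comparison with \eqref{eq:Q2} completes the proof.
\end{proof}

\begin{prop}\label{prop:minor}
The integral of $e^{-S}$ over the complement of $e^{\ii\mathcal B}K$ is at most $\mathcal Ne^{-cn^2}$.
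\end{prop}

\begin{proof}
First consider the region $S>Tb^2$. Let $\beta=cT$ with $c$ small. The set $\{\kappa\in K:\beta\Phi(\kappa)\le1\}$ has Haar measure at least $c(\sigma\sqrt T)^{1-m}$. Lemma \ref{lem:lower} and \eqref{eq:sub} therefore give
\[
e^{-S(g)/2}\le C(\sigma\sqrt T)^{m-1}\int_Ke^{-\beta\Phi(g\kappa)}d\kappa .
\]
We have $\sigma^2|t_i-t_j|^2\le e^{2f(t_i)+2f(t_j)}$, and $\beta/n_s-2n_s\ge1$ for large $n$. The mean of $e^{-f}$ on the circle is at most $C/\sigma$. The Weyl integration formula thus yields $\int_Ge^{-\beta\Phi}\le C^n\sigma^{-\dim G}$, and so
\[
\int_Ge^{-S/2}\le C^n\sigma^{-\dim\fh}.
\]
The numbers $q_{s,ij}$ and the diagonal entries of $\Gamma$ are at most $CD\sigma^2$, so $\mathcal N\ge\sigma^{-\dim\fh}n^{-Cn^2}$. Since $Tb^2\ge\delta n^2\log^2n$, this region contributes at most
\[
e^{-Tb^2/2}\int_Ge^{-S/2}\le\mathcal Ne^{-n^2}.
\]

Now let $\mathcal R$ be the set of cosets outside $e^{\ii\mathcal B}K$ on which $S\le Tb^2$. By Lemma \ref{lem:lower}, each has a representative $g$ with $\Phi(g)\le Cb^2$. Factor $g=g'g''$ by the spectral theorem, where $g'$ retains the eigenvalues $t$ with $\sigma|1-t|>\eta$ and $g''$ retains the others. Then $\Phi(g')\le Cb^2$, and
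\begin{gather*}
\operatorname{rank}(g_s'-1)\le C\sqrt n\log^2n,\qquad\|g'-1\|\le e^{C\log^2n},\\
\|g''-1\|\le\eta,\qquad|g''-1|\le Cb .
\end{gather*}
Discretizing eigenvalues and eigenvectors, we see that the set of all such $g'$ contains a $1/n$-net for $\|\cdot\|$ of size at most $\exp(Cn^{3/2}\log^4n)$. If $g_*$ is a net point within $1/n$ of $g'$, then $\|g_*^{-1}g-1\|\le2\eta$ and $|g_*^{-1}g-1|\le Cb$. Taking the logarithm and projecting to $\fh$ shows that $g\in g_*e^{\ii\mathcal C}K$. These cells therefore cover $\mathcal R$.

Points outside $e^{\ii\mathcal B}K$ are at $\|\cdot\|$-distance at least $cr_0$ from $K$, and this distance varies by $O(\eta)$ on a cell. By Lemma \ref{lem:lower}, $S\ge cT/n$ throughout every cell that meets $\mathcal R$. For such a cell, let $A_0$ minimize $\Lambda+\frac12Q$ on $\mathcal C$. Since $\mathcal C$ is convex and $\eta Tb^2=o(T/n)$, Lemma \ref{lem:cell} gives
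\begin{align*}
S(g_*e^{\ii A})&\ge\Lambda(A_0)+\tfrac12Q(A_0)+\tfrac12Q(A-A_0)-o(T/n)\\
&\ge cT/n+\tfrac12Q(A-A_0).
\end{align*}
The cell thus contributes at most $\mathcal Ne^{-cT/n}$. As $T/n\ge\delta n^2$, summing over the net proves the proposition.
\end{proof}

Proposition \ref{prop:major} with $P=2$ shows that the real number $I(\ii)$ is positive and at least $e^{-Cn}$. By Lemma \ref{lem:int}, \eqref{eq:MN} and Proposition \ref{prop:minor},
\[
\mult(\la)=\mathcal M(\la)\big(I(\ii)+O(e^{-cn^2})\big).
\]
Theorem \ref{thm:main} now follows from Proposition \ref{prop:major}. \qed

\section{The density of the marginals}\label{sec:density}

\subsection{Pure states and induced ensembles}
Let $\psi$ be a uniform random unit vector in $V$. For $n_0>1$, tracing out the environment produces the induced ensemble of mixed states \cite{ZS}. We take densities of Hermitian matrices of fixed trace with respect to Lebesgue measure in the following coordinates: all diagonal entries but the last, and the real and imaginary parts of the entries above the diagonal.

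Let $x=(x_{s,i})$ be a tuple of decreasingly ordered spectra with $\sum_ix_{s,i}=k_s$. We call $x$ \textit{$\delta$-smooth} if there is a real vector $a$ such that
\[
y_w:=\frac1{\langle a,w\rangle}\in\Big(\frac\delta D,\frac1{\delta D}\Big)\quad\text{for all }w,\qquad\sum_wy_ww=x .
\]
Both criteria of Proposition \ref{prop:smooth} apply to $x$, with a smaller $\delta$. To see this, take $\la=Nx$ and let $y$ be a limit point of $z/N$. Put $Y=\diag(y_w)$ and
\begin{gather*}
\Gamma^\infty=\sum_wy_w^2\,\bar w\bar w^T,\qquad q^\infty_{s,ij}=\sum_ww_{s,j}(1\pm w_{s,i})\,y_w\,y_{w+e_{s,i}-e_{s,j}},\\
\mathcal M^\infty(x)=\frac{(D-1)!\,e^D\prod_wy_w}{\sqrt{\det(2\pi\Gamma^\infty)}\,\prod_s\prod_{i<j}\pi q^\infty_{s,ij}} .
\end{gather*}
Define $c_\ell^\infty(x)$ by \eqref{eq:cl} with $Q=\Tr(Y\hat A)^2$, $F_p=\frac1p\Tr(Y\hat A)^p$ and $L=0$.

\begin{thm}\label{thm:density}
Fix $k,\delta,P$. Suppose that $n$ is sufficiently large, $n_0\le n^{1/\delta}$ and $D\ge\delta n^3$. On the set of tuples of matrices whose spectra $x$ are $\delta$-smooth, the marginals $(\pi_s(\psi\psi^*))_{s\le m}$ have a joint density equal to
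\begin{equation}\label{eq:density}
\mathcal M^\infty(x)\exp\bigg(\sum_{\ell=1}^Pc^\infty_\ell(x)+O\Big(n^2\big(n^2/D\big)^{P+1}\Big)\bigg).
\end{equation}
The constants depend only on $k,\delta,P$.
\end{thm}

\begin{proof}
Fix $V$ and let $N\to\infty$. The semiclassical limit theorem (\cite{He}; see \cite[\S1.4]{FW}) states that the probability measures
\[
\binom{N+D-1}{N}^{-1}\sum_\la\mult(\la)\dim W_\la\;\delta_{\la/N}
\]
converge weakly to the law of the ordered spectra of the marginals.

The map $(a,t)\mapsto\sum_wtw/(e^{t\langle a,w\rangle}-1)$ is smooth at $t=0$, and its differential in $a$ is invertible modulo $\fk$. By the implicit function theorem, the $\delta$-smooth spectra form a relatively open set. Moreover, when $\la/N\to x$ in this set, $\la$ is eventually $\delta$-smooth and $z_w/N\to y_w$, locally uniformly in $x$.

The numbers $c_\ell$ are unchanged by the substitution $A\mapsto A/N$. We have $F(A/N)\to-\Tr Y\hat A-\Tr\log(1-Y\hat A)$ and $L(A/N)\to0$, so $c_\ell(\la)\to c^\infty_\ell(x)$. Since $e^{\mathcal H}\sim(eN)^D\prod y_w$, $\Gamma/N^2\to\Gamma^\infty$ and $q/N^2\to q^\infty$, we also have
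\[
N^{d_0-1}\,\frac{\mathcal M(\la)\dim W_\la}{\binom{N+D-1}{N}}\longrightarrow\mathcal M^\infty(x)\prod_s\prod_{i<j}\frac{\pi(x_{s,i}-x_{s,j})^2}{j-i}.
\]
The last product is the Jacobian of the passage from matrices to ordered spectra. The points $\la/N$ lie in a translate of a lattice of covolume $N^{1-d_0}$, and the error in \eqref{eq:main} is uniform in $N$. Test against a nonnegative continuous function with compact support in the smooth set, and pass to the limit in the Riemann sums. This bounds the limit law from above and below by measures of the form \eqref{eq:density}.
\end{proof}

\subsection{States with fixed spectrum}
We can now treat the ensemble of \cite{CDKW,CM,MM}. Let $V'=V_1\otimes\dots\otimes V_{m-1}$ have dimension $D'$. Let $\mu_1\ge\dots\ge\mu_r>0$ sum to $1$, where $2\le r\le D'$. For a Haar unitary $U$ on $V'$, put
\[
H=U\diag(\mu_1,\dots,\mu_r,0,\dots,0)\,U^* .
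\]
We apply the notation above to $V=V'\otimes\bC^r$, with $\bC^r$ as the $m$th species and $n_0=1$.

\begin{cor}\label{cor:fixed}
Suppose that $V$ satisfies the hypotheses of Theorem \ref{thm:density}. Consider the tuples of matrices with spectra $x'$ such that $x=(x',\mu)$ is $\delta$-smooth. On this set, the joint density of $(\pi_s(H))_{s<m}$ is \eqref{eq:density} divided by
\begin{equation}\label{eq:wish}
\frac{(D-1)!}{\pi^{r(r-1)/2}}\prod_{j=1}^r\frac{\mu_j^{D'-r}}{(D'-j)!}.
\end{equation}
\end{cor}

\begin{proof}
The matrix $\pi_m(\psi\psi^*)$ is a complex Wishart matrix divided by its trace, and its density is \eqref{eq:wish}. Conditionally on its spectrum being $\mu$, the partial trace of $\psi\psi^*$ over $\bC^r$ has the law of $H$, by unitary invariance. This proves the claim for almost every $\mu$. It extends to every $\mu$, because the law of $H$ is weakly continuous in $\mu$ and the upper and lower bounds in \eqref{eq:density} are continuous.
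\end{proof}

The condition $D\ge\delta n^3$ holds for two distinguishable particles when $n_1$, $n_2$ and $r$ are comparable. It also holds for three or more bosons, fermions, or distinguishable particles of equal dimension, whenever $r=O(\sqrt{D'})$.

\section{Maximally mixed marginals}\label{sec:rect}

\subsection{The formula for rectangles}
Let all $k_s=1$, and let each $\la_s$ be the rectangle with $n_s$ rows and $N$ boxes. Then $z_w=\zeta$. Put $v=\zeta(1+\zeta)$, $\epsilon_s=n_s^2/D$, and
\[
\Sigma_{11}=\sum_{s<t}\epsilon_s\epsilon_t,\qquad\Sigma_{21}=\sum_{s\ne t}\epsilon_s^2\epsilon_t,\qquad\Sigma_{111}=\sum_{s<t<u}\epsilon_s\epsilon_t\epsilon_u .
\]

\begin{thm}\label{thm:rect}
Fix $m$ and $\delta$. Suppose that each $n_s$ with $s\ge1$ divides $N$ and is at least $\delta n$. Suppose also that $n_0\le n^{1/\delta}$, $D\ge\delta n^3$ and $N\ge\delta D$. Then, as $n\to\infty$,
\[
\mult(\la)=\frac{\prod_ss_{\la_s}(1^{D/n_s})}{\binom{N+D-1}{N}^{m-1}}\,e^{\Theta+O(1/n)},\qquad
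\Theta=\frac D2\Sigma_{11}+\frac D4\Sigma_{21}-\frac D2\Big(5+\frac1v\Big)\Sigma_{111}.
\]
\end{thm}

Taking $m=3$, $n_1=n_2=n_3=n$ and $n_0=1$ gives \eqref{eq:intro}.

For a second application, let $\mathcal D_n$ be the set of density matrices on $\bC^n\otimes\bC^n$. Let $\mathcal C_n$ be its slice on which the first marginal is $I_n/n$, and let $\mathcal U_n$ be the slice on which both marginals are $I_n/n$. These slices consist of the normalized Choi matrices of all quantum channels and of the unital ones, respectively. The volumes of $\mathcal D_n$ and $\mathcal C_n$ are explicit Wishart normalizing constants, as in \eqref{eq:wish}.

\begin{cor}\label{cor:unital}
The Hilbert--Schmidt volumes of these sets, each taken in its affine hull, satisfy
\[
\vol\mathcal U_n=\big(\sqrt e+O(1/n)\big)\frac{(\vol\mathcal C_n)^2}{\vol\mathcal D_n}.
\]
\end{cor}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:rect}]
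We apply Theorem \ref{thm:main} with $P=2$ to $V$. We also apply it to $V$ regarded as a representation of $\U(n_s)$ alone, with an environment of dimension $D/n_s$. There the multiplicity is $s_{\la_s}(1^{D/n_s})$, by the Cauchy identity. Since $z$ is constant, the main terms satisfy $\mathcal M(\la)=\mathcal M_0^{1-m}\prod_s\mathcal M(\la_s)$, where
\[
\mathcal M_0=\frac{e^{\mathcal H}}{\sqrt{2\pi vD}}=\binom{N+D-1}{N}\big(1+O(1/D)\big)
\]
by Stirling's formula. It remains to show that
\begin{equation}\label{eq:goal}
\sum_{\ell=1}^2\Big(c_\ell(\la)-\sum_sc_\ell(\la_s)\Big)=\Theta+O(1/n).
\end{equation}
All integrals below are formal power series in $h$ whose coefficients are Gaussian integrals of polynomials.

Here $F(A)=\sum_{p\ge2}\varphi_p\Tr\hat A^p/p!$, where the $\varphi_p$ are the cumulants of a geometric variable of mean $\zeta$. With $\varsigma=1+2\zeta$, so that $\varsigma^2=1+4v$,
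\[
(\varphi_2,\dots,\varphi_6)=v\cdot\big(1,\ \varsigma,\ 1+6v,\ \varsigma(1+12v),\ 1+30v+120v^2\big).
\]
Write $\ii\hat A=\alpha+\sum_s\hat B_s$, with $\alpha$ scalar and $B_s$ traceless. Let $y_{s,p}$ be the $p$th classical cumulant of the eigenvalue distribution of $B_s$. The cumulants for $\sum\hat B_s$ are then $y_p=\sum_sy_{s,p}$.

Under the Gaussian measure, the $\sqrt v\,B_s$ are independent traceless GUE matrices multiplied by $\ii$, with $\bE[vy_{s,2}]=-(n_s^2-1)/D$. Consider $j$ homogeneous polynomials in their normalized traces, of total degree $p$. By Wick's formula and the genus expansion, their joint cumulant is $O(n^{2-2j}\ep^p)$, and it equals its planar part up to $O(n^{-2j}\ep^p)$. Now $D\asymp n^2/\ep^2$, and the ratios $\varphi_p/v^{p/2}$ are bounded. In the coefficient of $h^{2\ell}$, the planar terms are therefore $O(n^2\ep^{2\ell})$ and all others are $O(\ep^{2\ell})=O(1/n)$. So we keep only the planar terms.

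We first integrate over $\alpha$. This replaces $h^{-2}F(\ii hA)$ by its critical value in $\alpha$. The other terms of the one-dimensional Laplace expansion lack the factor $Dh^{-2}$, so by the same count they contribute $O(1/n)$. To compute the critical value, let $M_p$ be the moments corresponding to the cumulants $y_p$, with $M_0=1$. Put $\Phi_j=\sum_p\varphi_{p+j}M_p/p!$, where $\varphi_0=\varphi_1=0$. Through degree six, the critical value of $F/D$ is
\[
\Phi_0-\frac{\Phi_1^2}{2\Phi_2}-\frac{\varphi_3\Phi_1^3}{6v^3}.
\]
The resulting exponent is $D\sum_ph^{p-2}(\varphi_py_p/p!+G_p(y))$, where $G_2=G_3=0$ and
\begin{gather*}
G_4=\frac{v^2}4y_2^2,\qquad G_5=\frac{v^2\varsigma}2y_2y_3,\\
G_6=v^2\Big(\frac{7+36v}{24}y_2y_4+\frac{3+14v}{12}y_3^2+\frac{1+8v}{12}y_2^3\Big).
\end{gather*}
The function $L(\ii hA)=\sum_sh^2n_s^2y_{s,2}/12+O(h^4)$ is additive over species.

Let $\langle\cdot\rangle$ be the product of the normalized one-species integrals, and put $U_p=D(G_p(y)-\sum_sG_p(y_s))$. Up to $O(1/n)$, the left side of \eqref{eq:goal} is the sum of the coefficients of $h^2$ and $h^4$ in
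\begin{equation}\label{eq:four}
h^2\langle U_4\rangle+h^3\langle U_5\rangle+h^4\langle U_6\rangle+\tfrac12h^4\operatorname{Var}U_4 .
\end{equation}

Fix $s$ and drop it from the notation. At $h=0$ and to planar order, $\langle y_3\rangle=0$, $\langle y_4\rangle=-\epsilon^2/v^2$ and $\operatorname{Var}(vy_2)=2\epsilon/D$. Integration by parts along the vector fields $B^2-y_2$ and $B$ gives, again to planar order,
\begin{align*}
\big\langle vy_3+\tfrac h2\varphi_3(y_4+2y_2^2)\big\rangle&=O(h^2),\\
\big\langle vy_2+\tfrac h2\varphi_3y_3+h^2\big(\tfrac16\varphi_4y_4+v^2y_2^2+\tfrac16\epsilon y_2\big)\big\rangle&=-\epsilon+O(h^3).
\end{align*}
Therefore
\[
\langle y_3\rangle=-\frac{h\varsigma\epsilon^2}{2v^2}+O(h^2),\qquad\langle vy_2\rangle=-\epsilon+h^2\epsilon^2\Big(1+\frac7{12v}\Big)+O(h^3).
\]
After division by $D$, the four terms of \eqref{eq:four} contribute, respectively,
\begin{gather*}
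\frac12\Sigma_{11}-\Big(\frac12+\frac7{24v}\Big)\Sigma_{21},\qquad\frac{1+4v}{4v}\Sigma_{21},\\
\frac{7+36v}{24v}\Sigma_{21}-\frac{1+8v}{4v}(\Sigma_{21}+2\Sigma_{111}),\qquad\frac14(\Sigma_{21}+6\Sigma_{111}).
\end{gather*}
Their sum is $\Theta/D$, which proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unital}]
Take $m=2$, $n_1=n_2=n$ and $n_0=n^2$. The induced ensemble is then the uniform measure on $\mathcal D_n$, by \eqref{eq:wish} with $r=D'=n^2$. The traceless constraints on the two marginals are mutually orthogonal. Hence $\vol\mathcal U_n\vol\mathcal D_n/(\vol\mathcal C_n)^2$ is the joint density of the marginals at $(I_n/n,I_n/n)$, divided by the product of their individual densities. These densities are continuous there by the Brunn--Minkowski inequality, so Theorem \ref{thm:density} applies pointwise to each of the three.

As before, the main terms cancel up to a factor $1+O(1/D)$. Letting $N\to\infty$ in \eqref{eq:goal} shows that the ratio is $e^{\Theta+O(1/n)}$. Here $D=n^4$ and $\epsilon_1=\epsilon_2=n^{-2}$, so $\Theta=\frac12+O(n^{-2})$.
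\end{proof}

\end{document}
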